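# Why Does the Prediction Error Bound for Spectral Graph Neural Networks Hold?

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Ma and Wang (2022) base their analysis of spectral Graph Neural Networks (GNNs) on a lower bound for the prediction error in binary node classification. We give a simpler proof of this theorem, including both inequalities and all constants. The proof rests on one observation: the gap between the loss at a node and the quartic expression in the bound is convex, with a double zero at the origin. No remainder estimate is needed, and two constants improve to their optimal values. We also examine the bounds that Chen et al. state in terms of graph indicators. Their estimate of a clamped spectral sum has a short proof, but the two error bounds deduced from it fail on a star graph. We prove a substitute that depends on the input.

## 1. Introduction

A spectral GNN classifies nodes by applying a graph filter and then a softmax. To explain when this fails, Chen et al. (2022, Theorem 3.2) bound the squared prediction error from below in terms of the clamped filter output. Their later error bounds all start from this result, and we refer to it as their main theorem. It involves three norms, a counting term and the constant $167/800$, which arise from successive approximations in its proof. This raises a question: *can the bound be obtained without tracking approximation errors?*

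We show that it can. Once each node is described by its margin, two facts suffice:

1. The loss minus the proposed quartic bound is a **convex function** whose value and derivative vanish at zero.
2. **Clamping requires no error estimate.** For a margin at most $1$, clamping can only lower the loss. For a margin above $1$, we only need the loss to be nonnegative.

The argument also replaces $167/800$ by $1/4$, and the coefficient $(1+e)^{-2}$ of the counting term by $1/32$.

Sect. 2 compares the argument with earlier work, and Sect. 3 states the theorem. Sect. 4 recalls the graph indicators, and Sect. 5 discusses the bounds expressed through them. The complete proof of the main theorem is in Appendix A.1 and uses nothing from Sects. 4 and 5.

## 2. Related Work

The closest work is the original proof (Chen et al., 2022, Appendix B.1), which is the only earlier proof we know. It bounds the clamping error in four cases, estimates a Taylor remainder through the third derivative of the sigmoid, and carries that remainder through a square. A further chain of estimates on the summed expression gives the second inequality. We retain their quartic expression and their idea of working node by node. The clamping estimates, the remainder bound and its propagation are replaced by monotonicity and the sign of one second derivative. Zhang et al. (2023; 2025) later use the same clamp, together with spectra of label and input differences, to state upper bounds on the error.

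Our other ingredients are standard. Writing a binary loss as a function of the margin is customary in classification (Lin, 2004). Up to scaling, the loss $(1+e^t)^{-2}$ below is the Savage loss of Masnadi-Shirazi and Vasconcelos (2008), and its piecewise linear lower bound is the ramp loss (see Collobert et al., 2006). No result of these papers is needed in the proofs.

## 3. Theoretical Analysis of Prediction Error

### 3.1. Problem Formulation

**Notations.** Consider an undirected graph on $n\ge1$ nodes, with a self-loop at each node. Write $A$ and $D$ for its adjacency and degree matrices, and put $\tilde A=D^{-1/2}AD^{-1/2}$ and $\tilde L=I-\tilde A$. A graph filter is a matrix $g(\tilde L)$.

The nodes are split into two classes, whose indicator vectors form $Y=(\mathbf y_0,\mathbf y_1)$. The input $X=(\mathbf x_0,\mathbf x_1)\in\mathbb R^{n\times2}$ is arbitrary. We set

$$\mathbf z=g(\tilde L)(\mathbf x_1-\mathbf x_0),\qquad t_i=(\mathbf y_{1i}-\mathbf y_{0i})\mathbf z_i,$$

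and call $t_i$ the *margin* of node $i$. The clamp $\psi(x)=\min\{\max\{x,-1\},1\}$ acts on vectors entrywise.

### 3.2. Prediction Error

**Definition 3.1 (Prediction error).** The softmax assigns node $i$ to class $0$ with probability $1/(1+e^{\mathbf z_i})$. The error on this class is

$$Er(\mathbf x_0,\mathbf y_0)=\sum_i\Big(\frac1{1+e^{\mathbf z_i}}-\mathbf y_{0i}\Big)^2 .$$

The other class has the same error, so the total is $Er(X,Y)=2Er(\mathbf x_0,\mathbf y_0)$.

**Theorem 3.2 (Prediction error).** *Let $C$ count the nodes $i$ with either $\mathbf z_i<-1$ and $\mathbf y_{0i}=1$, or $\mathbf z_i>1$ and $\mathbf y_{0i}=0$. Put*

$$Q=\frac n4-\frac{(\mathbf y_1-\mathbf y_0)^\top\psi(\mathbf z)}4+\frac{\|\psi(\mathbf z)\|_2^2}{16}-\frac{\|\psi(\mathbf z)\|_3^3}{48}-\frac{\|\psi(\mathbf z)\|_4^4}{96}.$$

*For every filter and every input,*

$$Er(\mathbf x_0,\mathbf y_0)\ \ge\ Q-\frac C{32}\ \ge\ \frac n4-\frac14\sum_i\psi(t_i). \tag{1}$$

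*In particular,*

$$Er(\mathbf x_0,\mathbf y_0)\ \ge\ Q-\frac C{(1+e)^2}\ >\ \frac{167}{800}n-\frac14\sum_i\psi(t_i). \tag{2}$$

Statement (2) is Theorem 3.2 of Chen et al. (2022). Appendix A.1 proves both statements.

**Remark 3.3.** The new constants are optimal. When $\mathbf z=0$, all three members of (1) equal $n/4$, so the term $n/4$ on the right cannot be increased. When $g\equiv1$ and $X=\tau Y$ with $\tau>1$, we have $Q=n/32$ and $C=n$. The error tends to $0$ as $\tau\to\infty$, so the coefficient $1/32$ cannot be decreased.

Chen et al. describe $C$ as the size of a set of pairs $(\mathbf y_{0i},\mathbf z_i)$. Their proof counts these pairs with multiplicity, as we do. The second example, with $n\ge5$, shows that this reading is necessary.

## 4. Graph Indicators

The indicators in this section are those of Chen et al. (2022). In Sects. 4 and 5 we assume $g([0,2])\subseteq[0,1]$.

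Fix an orthonormal eigenbasis of $\tilde L$ with eigenvalues $\lambda_i\in[0,2]$, and write $g_i=g(\lambda_i)$. The *spectrum* of a signal is its coordinate vector in this basis. Let $\delta$ and $\eta$ be the spectra of $\Delta\mathbf y=\mathbf y_0-\mathbf y_1$ and $\Delta\mathbf x=\mathbf x_0-\mathbf x_1$. We write $\mathcal I_\alpha$ for the support of a vector $\alpha$. Several subscripts denote an intersection of supports.

**Definition 4.1 (Spectral indicators).** For $\alpha\ne0$, let $p_i=\alpha_i^2/\|\alpha\|_2^2$. The *response efficiency* and the *information content* are

$$\mu_g(\alpha)=\frac{\sum_i g_ip_i}{\sum_i g_i},\qquad \mathbf I(\alpha)=-\sum_{i\in\mathcal I_\alpha}\log p_i .$$

We also put

$$1+c(g,\alpha)=\frac{\sum_i g_i}{\sum_{i\in\mathcal I_{g,\alpha}}g_i},\qquad \mathcal M(g,\alpha)=\frac{-\mathbf I(\alpha)}{\log\big[(1+c(g,\alpha))\mu_g(\alpha)\big]}.$$

The last quantity is defined exactly when $\mathcal I_{g,\alpha}\ne\emptyset$ and $|\mathcal I_\alpha|\ge2$.

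**Definition 4.2 (Homophily degree after filtering).** Put

$$H_g=\frac1n\Delta\mathbf y^\top g(\tilde L)\Delta\mathbf y=\mu_g(\delta)\sum_i g_i .$$

Chen et al. denote this number by $\mathcal H_1(\tilde g(I-\tilde\Pi)|\mathcal G_n)$.

## 5. Analysis of Graph Filters

### 5.1. From Filter Response Efficiency

**Theorem 5.1 (Clamped spectral sum).** *Let $\tilde\eta$ be any vector with $\tilde\eta_i\ne0$ whenever $g_i\delta_i\eta_i\ne0$, and let $m_g=\min_{i\in\mathcal I_{g,\delta,\tilde\eta}}g_i$. Whenever the right side is defined,*

$$\sum_i\psi(g_i\delta_i\eta_i)\le\frac1{m_g}\min\{\mathcal M(g,\delta),\mathcal M(g,\tilde\eta)\}.$$

Clamping $\eta_i$ at the nonzero thresholds $\pm1/(g_i\delta_i)$ gives an admissible $\tilde\eta$, so this includes Theorem 5.2 of Chen et al. (2022). The proof in Appendix A.2 is a condensed form of their AM–GM argument.

To connect this estimate with the error, Chen et al. replace $\sum_i\psi(t_i)$ in (2) by $\sum_i\psi(g_i\delta_i\eta_i)$. The sums agree without the clamp, but **the clamped sums can differ**. Their Corollary 5.3 and Theorem 5.4 rely on this replacement. For polynomial filters with $\sum_i g_i>1$, those results assert respectively that

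$$Er(\mathbf x_0,\mathbf y_0)>\frac{167}{800}n-\frac{\mathcal M(g,\delta)}{m_g}, \tag{3}$$

$$Er(X,Y)>\frac{167}{400}n+\frac{\mathbf I(\delta)}{2m_g\log\big(H_g/\sum_i g_i\big)}. \tag{4}$$

In (4), the minimum defining $m_g$ is taken over $\mathcal I_{g,\delta}$.

**Proposition 5.2 (Counterexample).** *Take the star on $18$ nodes with self-loops, with the center in class $0$ and the leaves in class $1$. For $g\equiv1$ and $X=2Y$, both (3) and (4) are false, for every choice of eigenbasis.*

The computation is in Appendix A.3. Theorems 3.2 and 5.1 are unaffected.

### 5.2. From Graph Homophily Degree

If $g(\tilde L)$ is invertible, the input $X=\tau g(\tilde L)^{-1}Y$ makes every margin equal to $\tau$, and the error tends to $0$ as $\tau\to\infty$. For such a filter, no positive lower bound can be independent of the input. The following consequence of (1) accounts for the input through its filtered energy.

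**Corollary 5.3 (Spatial lower bound).** *With $E_g=\frac1n\Delta\mathbf x^\top g(\tilde L)\Delta\mathbf x$,*

$$Er(X,Y)\ge\frac n2\Big(1-\sqrt{H_gE_g}-\frac{E_g}4\Big).$$

See Appendix A.4 for the proof. For example, $E_g\le1$ and $H_g\le1/16$ give $Er(X,Y)\ge n/4$. Thus the conclusion that **low homophily after filtering forces a large error** holds for inputs of small energy.

## 6. Conclusion

The prediction error theorem of Chen, Ma and Wang follows from the convexity of one scalar function and the monotonicity of the loss. The same argument gives optimal values for two of its constants. The subsequent bounds (3) and (4) are false in general, but a homophily bound holds once the energy of the input is included.

## Appendix A. Proofs of Theorems

### A.1. Proof of Theorem 3.2

Put

$$\ell(t)=\frac1{(1+e^t)^2},\qquad P(t)=\frac{1-t}4+\frac{t^2}{16}-\frac{|t|^3}{48}-\frac{t^4}{96}.$$

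**Lemma A.1.** *For every real $t$, $\ell(t)\ge P(t)$.*

*Proof.* With $h=\tanh u$, consider the $C^2$ function

$$F(u)=4\big(\ell(2u)-P(2u)\big)=(1-h)^2-(1-u)^2+\tfrac23|u|^3+\tfrac23u^4 .$$

Since $h'=1-h^2$,

$$
\begin{aligned}
F'(u)&=2(h+h^2-h^3)-2u+2u|u|+\tfrac83u^3,\\
F''(u)&=4\big(|u|+h(1-h^2)\big)+8(u^2-h^2)+6h^4 .
\end{aligned}
$$

All three terms of $F''$ are nonnegative, because $|h|\le\min\{|u|,1\}$. Thus $F$ is convex with $F(0)=F'(0)=0$, and so $F\ge0$. ∎

**Proof of Theorem 3.2.** For either label, node $i$ contributes $\ell(t_i)$ to the error. Since $\psi$ is odd, it contributes $P(\psi(t_i))$ to $Q$. It is counted in $C$ exactly when $t_i>1$. Hence (1) follows by summing the scalar inequalities

$$\ell(t)\ \ge\ P(s)-\tfrac1{32}\mathbf 1_{\{t>1\}}\ \ge\ \frac{1-s}4,\qquad s=\psi(t),$$

which we now verify.

- If $t>1$, then $s=1$ and $P(1)=\frac1{32}$. The claim reads $\ell(t)\ge0\ge0$.
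- If $t\le1$, then $t\le s$ and $\ell(t)\ge\ell(s)\ge P(s)\ge\frac{1-s}4$. The first step holds because $\ell$ is decreasing, and the second is Lemma A.1. The third uses $|s|\le1$ and $\frac1{48}+\frac1{96}<\frac1{16}$.

Finally, $2.715<e<3$ gives $\frac{400}{29}<(1+e)^2<32$, that is, $0<\frac1{(1+e)^2}-\frac1{32}<\frac{33}{800}$. As $0\le C\le n$, replacing $C/32$ by $C/(1+e)^2$ lowers the middle member of (1) by an amount in $[0,\frac{33}{800}n)$. Since $\frac14-\frac{33}{800}=\frac{167}{800}$, this proves (2). ∎

### A.2. Proof of Theorem 5.1

Let $J=\mathcal I_{g,\delta,\tilde\eta}$. Each term $\psi(g_i\delta_i\eta_i)$ is at most $1$ and vanishes outside $J$, so the sum is at most $|J|$.

Fix $\alpha\in\{\delta,\tilde\eta\}$, with $p_i$ as in Definition 4.1, and put

$$G=\sum_{i\in\mathcal I_{g,\alpha}}g_i\ge m_g|J|,\qquad \bar p=\frac1G\sum_{i\in\mathcal I_{g,\alpha}}g_ip_i=(1+c(g,\alpha))\mu_g(\alpha).$$

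Since $\mathcal M(g,\alpha)$ is defined, $0<\bar p<1$. The weighted AM–GM inequality and $g_i,p_i\in[0,1]$ give

$$\bar p^{\,G}\ge\prod_{i\in\mathcal I_{g,\alpha}}p_i^{g_i}\ge\prod_{i\in\mathcal I_\alpha}p_i=e^{-\mathbf I(\alpha)}.$$

Taking logarithms and dividing by $\log\bar p<0$ yields $G\le\mathcal M(g,\alpha)$. Hence $|J|\le\mathcal M(g,\alpha)/m_g$ for both choices of $\alpha$. ∎

### A.3. Proof of Proposition 5.2

Write $(a;b)$ for the signal equal to $a$ at the center and $b$ at each of the $17$ leaves. The degrees are $18$ and $2$, so

$$\tilde A(a;b)=\Big(\frac a{18}+\frac{17b}6;\ \frac a6+\frac b2\Big).$$

Thus $(3;1)$ and $(17;-3)$ are eigenvectors of $\tilde A$, with eigenvalues $1$ and $-4/9$. Their orthogonal complement consists of the signals that vanish at the center and sum to zero, and $\tilde A$ acts on it as multiplication by $1/2$. The first two eigenvalues are therefore simple.

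The signal $\Delta\mathbf y=(1;-1)$ lies in the span of these two eigenvectors. In every eigenbasis, its only nonzero weights $p_i$ are

$$\frac{14^2}{26\cdot18}=\frac{49}{117}>\frac14,\qquad \frac{68^2}{442\cdot18}=\frac{68}{117}>\frac12 .$$

Hence $\mathbf I(\delta)<\log8$. For $g\equiv1$ we have $m_g=H_g=1$, $\sum_i g_i=18$ and $(1+c(g,\delta))\mu_g(\delta)=1/2$. The right sides of (3) and (4) therefore exceed, respectively,

$$\frac{167\cdot18}{800}-\frac{\log 8}{\log 2}>0.75,\qquad \frac{167\cdot18}{400}-\frac{\log8}{2\log18}>7 .$$

For $X=2Y$, every margin equals $2$. So $Er(\mathbf x_0,\mathbf y_0)=18/(1+e^2)^2<0.3$ and $Er(X,Y)<0.6$, contradicting both bounds. ∎

### A.4. Proof of Corollary 5.3

We have $\psi(t)\le t+t^2/4$ for all $t$. For $t\ge-1$ this follows from $\psi(t)\le t$, and for $t<-1$ it is $(1+t/2)^2\ge0$.

Now $t_i=\Delta\mathbf y_i\,(g(\tilde L)\Delta\mathbf x)_i$, and the eigenvalues of $g(\tilde L)$ lie in $[0,1]$. The Cauchy–Schwarz inequality for this positive semidefinite matrix, and $g_i^2\le g_i$, give

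$$\sum_i t_i=\Delta\mathbf y^\top g(\tilde L)\Delta\mathbf x\le n\sqrt{H_gE_g},\qquad \sum_i t_i^2=\Delta\mathbf x^\top g(\tilde L)^2\Delta\mathbf x\le nE_g .$$

Substituting into (1) and doubling proves the claim. ∎
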